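\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Exponential Convergence of Gradient Methods in Nonconcave Network Zero-sum Games, and a Dichotomy for Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence in Nonconcave Network Zero-sum Games}
\institute{}
\maketitle

\begin{abstract}
Generative adversarial networks with several agents are modelled by \emph{network zero-sum games} (NZSGs). The last iterate theory of these games assumes concave payoffs, which neural networks do not have. We assume instead that no player has spurious stationary points against fixed opponents. For smooth games on compact convex sets this suffices: on every network, an uncoupled gradient method converges in last iterate to the set of Nash equilibria. The rate is polynomial under gradient domination and exponential under the Polyak--\L{}ojasiewicz inequality, although with three players no choice of step sizes makes Gradient Ascent or Optimistic Gradient Ascent converge on this class. We then classify all architectures in which payoffs are fixed weighted sums of pairwise terms. Up to rescaling and one-way composition, exactly two kinds are tractable: NZSGs of gradient dominated players, and a team facing independent gradient dominated adversaries. On every other architecture, finding even an approximately stationary profile takes $2^{d^{\Omega(1)}}$ gradient queries in dimension $d$.

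\keywords{Network zero-sum games \and Last iterate convergence \and Nonconcave games \and Query complexity.}
\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN)~\cite{gan} is trained by letting neural networks play a game with gradient updates. Since the parameters of a network cannot usefully be averaged, one wants the \emph{last iterate} of training to approach an equilibrium. Many GANs have more than two agents. Kadan and Fu~\cite{kf} proposed to model them as \emph{network zero-sum games} (NZSGs)~\cite{ccdp}, and proved exponential last iterate convergence for linear payoffs and for smooth, strongly concave payoffs.

Two questions remain. The first concerns concavity. Averaging fails for neural networks because payoffs are not concave in the parameters, so a concave theory omits the case in which the last iterate matters most. Some assumption is needed, since a player might get stuck even against opponents who never move. If each player can learn on her own, can all of them learn together? The second question closes~\cite{kf}: how far can the zero-sum assumption be relaxed?

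We answer the first question positively for every smooth NZSG (Section~\ref{sec:last}). Call a player \emph{benign} if every stationary point of her own payoff is a best response. We give an uncoupled gradient method that converges in last iterate whenever the strategy sets are compact and all players are benign (Theorem~\ref{thm:benign}). If each player satisfies a Polyak--\L{}ojasiewicz (PL) inequality, compactness is unnecessary, and every profile that is played approaches the set of equilibria exponentially fast (Theorem~\ref{thm:pl}). These games need not be monotone, and Gradient Ascent (GA) and Optimistic Gradient Ascent (OGA) can cycle in them however the step sizes are tuned (Proposition~\ref{prop:cycle}).

We answer the second question by a classification (Theorem~\ref{thm:dich}). An \emph{architecture} specifies which pairs of players share a loss term, with what real weights, and which players are promised to be gradient dominated, a quantitative form of being benign. The tractable architectures are built from NZSGs in which everyone has this promise, and from teams facing independent adversaries who have it. All others are intractable. For example, a zero-sum triangle of well-conditioned, strongly concave players becomes intractable if a single player is left unrestricted. It also becomes intractable if a single weight is changed by an arbitrarily small fixed amount.

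The upper bounds rest on one observation. If every player of an NZSG keeps two strategies, the two resulting profiles face each other in a two-player zero-sum game whose payoff \emph{separates} across the players on each side. Each side is then benign as a whole, and two-player tools apply. For the lower bounds, we show that strongly concave players can relay a hard problem along any walk of the network that violates the two tractable patterns.

\subsection{Related Work}

Concave NZSGs are monotone games, for which last iterate rates are now well understood~\cite{coz,cz}. Without concavity, the closest results concern two players. Yang et al.~\cite{ykh} prove exponential convergence under a two-sided PL condition by separating the two step sizes, and Daskalakis et al.~\cite{dfg} treat two-sided gradient domination. Chen et al.~\cite{cyl} obtain a quadratic dependence on the PL constant, up to logarithms. Mourrat~\cite{mourrat} shows that the two-player gradient flow can cycle when the speeds are equal. Our two-player routine and its Lyapunov function are those of smoothed gradient descent-ascent, due to Zhang et al.~\cite{zxsl} and analysed under a PL condition by Yang et al.~\cite{yolh}. We prove the variant that we need and claim no novelty for two players.

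For many players, Mladenovic et al.~\cite{msgp} and Sakos et al.~\cite{svmp} study games that become monotone after a change of variables, and precondition the gradients using that change of variables. We neither assume nor use one. Chao and Etesami~\cite{ce} study a PL condition for each player of a general-sum game. By Theorem~\ref{thm:dich}, on compact sets such a condition alone cannot give a polynomial query bound. The two-player game that we use is the Nikaido--Isoda function~\cite{ni}, whose antisymmetry in NZSGs is Lemma~1 of~\cite{kf}. Related ideas appear for linear and concave payoffs in~\cite{cd,fr}.

Teams facing one adversary, or several independent ones, are studied for finite games in~\cite{akpvm,hmn}. Our upper bound for teams is essentially known from these works and from~\cite{dfg}. Anagnostides et al.~\cite{apsy} prove hardness for two opposing teams. Our lower bounds are reductions from two theorems of Bernasconi et al.~\cite{bcch}, and one of them adapts the imitation game of McLennan and Tourky~\cite{mt}.

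\subsection{Notations and Mathematical Conventions}

Norms are Euclidean unless indicated, and $\Pi_Z$ is the projection on a closed convex set $Z$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. For $z\in Z$ and a vector $g$, put
\[
S(g;z)=\max_{z'\in Z}\Big\{\inp{g}{z'-z}-\tfrac L2\norm{z'-z}^2\Big\}.
\]
This is the gain that one projected gradient step guarantees. It equals $\norm g^2/2L$ when $Z$ is the whole space. The maximizer is $z'=\Pi_Z(z+g/L)$, and $S(g;z)\ge\frac L2\norm{z'-z}^2$. Shrinking the displacement shows that replacing $L$ by $L/k$, with $k\ge1$, multiplies $S$ by at most $k$. Hence scaling $L$ or $g$ by a positive constant changes $S$ by at most a constant factor. Taking $k=2$ and using Young's inequality gives
\begin{equation}\label{eq:perturb}
S(g+g';z)\le 2S(g;z)+\norm{g'}^2/L .
\end{equation}

\section{Nonconcave Network Games Basics}\label{sec:basics}

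\begin{definition}
A \emph{network game} has players $1,\dots,n$ with nonempty closed convex strategy sets $X_i\subseteq\R^{d_i}$, and a finite set of edges, possibly parallel. An edge $e$ joins two distinct players $i,j$. It carries a term $\ell_e(x_i,x_j)$ and weights $a_{e,i},a_{e,j}\in[-1,1]$, not both zero. Player $i$ maximizes
\[
p_i(x)=h_i(x_i)+\sum_{e\ni i}a_{e,i}\,\ell_e .
\]
The edge is \emph{competitive} if $a_{e,i}=-a_{e,j}$ and \emph{cooperative} if $a_{e,i}=a_{e,j}$. The game is an \emph{NZSG} if all edges are competitive.
\end{definition}

Throughout, every $h_i$ and $\ell_e$ is $\beta$-smooth, and $L=(1+\deg)\beta$, where $\deg$ is the largest number of edges at a player. We write $X=\prod_iX_i$. In an NZSG we let $q_{ij}(x_i,x_j)$ be the sum of $a_{e,i}\ell_e$ over the edges joining $i$ and $j$, so that $q_{ji}(x_j,x_i)=-q_{ij}(x_i,x_j)$.

The definition in~\cite{ccdp,kf} asks only that $p_i=\sum_jp_{ij}(x_i,x_j)$ and $\sum_ip_i=0$. Such games are covered. Fix a profile $o$ and set
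\[
q_{ij}=p_{ij}(x_i,x_j)-p_{ij}(x_i,o_j)-p_{ij}(o_i,x_j)+p_{ij}(o_i,o_j),\qquad h_i=\textstyle\sum_jp_{ij}(x_i,o_j).
\]
The same mixed difference applied to $\sum_kp_k=0$ gives $q_{ij}+q_{ji}=0$, and $p_i-h_i-\sum_jq_{ij}$ does not depend on $x_i$.

We measure what player $i$ can gain globally and by one gradient step:
\[
r_i(x)=\sup_{x_i'\in X_i}p_i(x_i',x_{-i})-p_i(x),\qquad s_i(x)=S(\nabla_ip_i(x);x_i).
\]
Smoothness gives $0\le s_i\le r_i$. The \emph{Nash gap} is $G(x)=\sum_ir_i(x)$, and $X^*=\{G=0\}$ is the set of Nash equilibria. A profile is \emph{$\epsilon$-stationary} if $\sum_is_i(x)\le\epsilon$.

\begin{definition}
Player $i$ is \emph{benign} if $s_i(x)=0$ implies $r_i(x)=0$. She is \emph{$\gamma$-gradient dominated} if $r_i\le\gamma\sqrt{s_i}$ on $X$. She is \emph{$\kappa$-PL}, for $\kappa\ge1$, if $r_i\le\kappa s_i$ on $X$.
\end{definition}

A player who is not benign has a non-optimal rest point of gradient ascent against some fixed opponents. The last condition is the proximal PL inequality of~\cite{kns}. Without constraints it reads $\norm{\nabla_ip_i}^2\ge2(L/\kappa)r_i$.

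\begin{example}[cf.~\cite{fhh}]\label{ex:hidden}
Let $X$ be compact, and let $p_i$ be concave in $\psi(x_i)$, where $\psi$ is a continuous bijection from $X_i$ onto a convex set and $\psi^{-1}$ is $C$-Lipschitz. Let $D$ be the distance from $\psi(x_i)$ to the image of a best response. Moving a fraction $\tau\in[0,1]$ of that way gains at least $\tau r_i$ and displaces $x_i$ by at most $C\tau D$. Thus $s_i\ge\tau r_i-LC^2\tau^2D^2$, and optimizing $\tau$ shows that the player is gradient dominated. If the concavity is $\alpha$-strong, then $D^2\le2r_i/\alpha$ and she is PL with $\kappa=\max\{2,8LC^2/\alpha\}$.
\end{example}

The following lemma turns an NZSG into a two-player game.

\begin{lemma}[cf.~\cite{kf}]\label{lem:sym}
In an NZSG, $\Psi(x,y)=\sum_i[p_i(y_i,x_{-i})-p_i(x)]$ is $L$-smooth on $X\times X$, and $\Psi(x,y)=-\Psi(y,x)$.
\end{lemma}
\begin{proof}
The edge terms cancel in $\sum_ip_i(x)$, so
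\[
\Psi(x,y)=\sum_i[h_i(y_i)-h_i(x_i)]+\sum_{i\ne j}q_{ij}(y_i,x_j),
\]
which is antisymmetric. Each of the $2n$ variables occurs in at most $1+\deg$ terms that are $\beta$-smooth, so smoothness follows from the Cauchy--Schwarz inequality. \qed
\end{proof}

For a function $f(x,y)$ that $x$ minimizes and $y$ maximizes, write
\begin{align*}
R_x&=f(x,y)-\inf f(\cdot,y),& S_x&=S(-\nabla_xf(x,y);x),\\
R_y&=\sup f(x,\cdot)-f(x,y),& S_y&=S(\nabla_yf(x,y);y).
\end{align*}
The function $\Psi(x,\cdot)$ is a sum of functions of the separate $y_i$. So for $f=\Psi$,
\begin{equation}\label{eq:sep}
R_y=\sum_ir_i(y_i,x_{-i}),\qquad S_y=\sum_is_i(y_i,x_{-i}).
\end{equation}
By antisymmetry the same holds with $x$ and $y$ exchanged. Also $\sup\Psi(x,\cdot)=G(x)\ge0$ and $R_x+R_y=G(x)+G(y)$. None of this uses concavity.

\section{Last Iterate Convergence in Nonconcave NZSGs}\label{sec:last}

In \emph{Twin Gradient Ascent}, player $i$ keeps a strategy $x_i$, a twin $y_i$ and a slowly moving anchor $z_i$. She starts with $x_i^0=y_i^0=z_i^0\in X_i$ and updates
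\begin{equation}\tag{TGA}\label{tga}
\begin{aligned}
x_i^{t+1}&=\tfrac45x_i^t+\tfrac15\,\Pi_{X_i}\big(x_i^t+\tfrac1L\nabla_ip_i(x_i^t,y_{-i}^t)+2(z_i^t-x_i^t)\big),\\
y_i^{t+1}&=\tfrac{99}{100}y_i^t+\tfrac1{100}\,\Pi_{X_i}\big(y_i^t+\tfrac1L\nabla_ip_i(y_i^t,x_{-i}^t)\big),\\
z_i^{t+1}&=z_i^t+c_t(x_i^t-z_i^t).
\end{aligned}
\end{equation}
An iteration costs two gradients of each $h_i$ and $\ell_e$. We have not optimized constants.

The method can be run as a repeated game in which a player observes only her own gradient. Fix a proper colouring of the network with at most $1+\deg$ colours. For each colour, use one round in which its players play $x_i^t$ and all others play $y_j^t$, and one round with the roles exchanged. Every profile that is played then lies in $\prod_i\{x_i^t,y_i^t\}$.

\subsection{Polyak--\L{}ojasiewicz Payoffs}

\begin{theorem}\label{thm:pl}
Consider an NZSG in which every player is $\kappa$-PL. Run \eqref{tga} with $c_t=1/(3200\kappa)$, and let $q=1-1/(16000\kappa^2)$. Then $X^*$ is nonempty, $x^t$ and $y^t$ each converge to a Nash equilibrium, and
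\[
G(x^t)+G(y^t)\le2100\,\kappa\,q^t\,G(x^0).
\]
Moreover, every profile $w\in\prod_i\{x_i^t,y_i^t\}$ satisfies
\[
\operatorname{dist}(w,X^*)^2=O\big(\kappa^4q^t\,G(x^0)/L\big),
\]
with an absolute implied constant.
\end{theorem}

The dependence on $\kappa$ in the rate is quadratic, as it is for GA with strongly concave payoffs~\cite{kf}.

The proof uses two lemmas. Dividing all payoffs by $L$, we assume $L=1$ in the analysis. Let $f$ be $1$-smooth on a product $X\times Y$ of closed convex sets, and put $K(x,y,z)=f(x,y)+\norm{x-z}^2$. Consider the step
\begin{equation}\label{eq:step}
\begin{gathered}
u=\Pi_X(x-\nabla_xK)-x,\qquad v=\Pi_Y(y+\nabla_yf)-y,\\
(x^+,y^+,z^+)=\big(x+\tfrac15u,\ y+\tfrac1{100}v,\ z+c(x-z)\big).
\end{gathered}
\end{equation}
By Lemma~\ref{lem:sym}, this is \eqref{tga} when $f=\Psi$.

\begin{lemma}\label{lem:lyap}
Suppose that $\Phi(x)=\sup f(x,\cdot)$ is finite and bounded below. There are functions $V,W\ge0$ of $(x,y,z)$, independent of $c$, with the following properties at every state, for all $k\ge1$ and $\delta\ge0$.
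\begin{enumerate}
\item[(a)] If $R_y\le kS_y+\delta$ and $0\le c\le1/(3200k)$, then the value of $V$ after the step satisfies $V^+\le V-cW+16c\delta$.
\item[(b)] If $R_y\le kS_y+\delta$ and $R_x\le kS_x+\delta$, then $V\le5kW+3\delta$.
\item[(c)] $S_x+S_y\le4W$, \ $\norm u^2+\norm v^2\le2W$, \ and $W\le105V$.
\item[(d)] If $z=x$, then $V\le3R_x+2R_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both $K(\cdot,y,z)$ and its supremum over $y$ are $1$-strongly convex and lower semicontinuous. Let
\[
D(y,z)=\min_{x'\in X}K(x',y,z),\qquad P(z)=\min_{x'\in X}\{\Phi(x')+\norm{x'-z}^2\},
\]
with minimizers $\hat x$ and $\bar x$ respectively. Put $\sigma=S(-\nabla_xK;x)$, $\rho=\norm{x-z}^2$, and
\begin{gather*}
V_1=K-D,\qquad V_2=P-D,\qquad V_3=P-\inf\Phi,\\
V=V_1+V_2+V_3,\qquad W=\sigma+S_y+\rho .
\end{gather*}
Strong convexity, $K(\bar x,y,z)\le P(z)$ and the definition of $P$ give
\begin{equation}\label{eq:low}
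\norm{x-\hat x}^2\le2V_1,\qquad\norm{\hat x-\bar x}^2\le2V_2,\qquad\norm{\bar x-z}^2\le V_3 .
\end{equation}
Strong convexity, $P(z)\le\Phi(x)+\rho=K+R_y$ and $\inf\Phi\ge\inf f(\cdot,y)$ give
\begin{equation}\label{eq:up}
V_1\le\sigma,\qquad V_2\le V_1+R_y,\qquad V_3\le R_x+R_y+\rho .
\end{equation}

Write $g=\nabla_yf(x,y)$ and $\hat g=\nabla_yf(\hat x,y)$, and let $(\delta_x,\delta_y,\delta_z)$ be the increment in \eqref{eq:step}. Smoothness, and the use of $\bar x$ as a candidate in $P(z^+)$, give
\begin{align*}
K^+-K&\le\inp{\nabla_xK}{\delta_x}+\inp g{\delta_y}+2\inp{z-x}{\delta_z}+\tfrac52\norm{\delta_x}^2+\tfrac12\norm{\delta_y}^2+2\norm{\delta_z}^2,\\
P^+-P&\le2\inp{z-\bar x}{\delta_z}+\norm{\delta_z}^2 .
\end{align*}
For any $x'\in X$, with $m=\norm{x'-\hat x}$,
\[
K(x',y^+,z^+)\ge D+\tfrac12m^2+\inp{\hat g}{\delta_y}+2\inp{z-\hat x}{\delta_z}-m(\norm{\delta_y}+2\norm{\delta_z})-\tfrac12\norm{\delta_y}^2 .
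\]
Minimizing over $m$ yields
\[
D^+-D\ge\inp{\hat g}{\delta_y}+2\inp{z-\hat x}{\delta_z}-\tfrac32\norm{\delta_y}^2-4\norm{\delta_z}^2 .
\]
Since $V=K-2D+2P-\inf\Phi$, we obtain $V^+-V\le T_x+T_y+T_z$, where
\begin{gather*}
T_x=\inp{\nabla_xK}{\delta_x}+\tfrac52\norm{\delta_x}^2,\qquad T_y=\inp{g-2\hat g}{\delta_y}+\tfrac72\norm{\delta_y}^2,\\
T_z=\inp{2(z-x)+4(\hat x-\bar x)}{\delta_z}+12\norm{\delta_z}^2 .
\end{gather*}
From $\inp{-\nabla_xK}u=\sigma+\frac12\norm u^2$ we get $T_x=-\sigma/5$. Next, $\inp gv=S_y+\frac12\norm v^2$, and $2\inp{g-\hat g}v\le8V_1+\frac14\norm v^2$ by \eqref{eq:low}. Hence $T_y\le(8V_1-S_y)/100$. Finally $4\inp{\hat x-\bar x}{x-z}\le16V_2+\rho/2$, so $T_z\le-c\rho+16cV_2$ when $c\le1/24$. With \eqref{eq:up}, for $0\le c\le1/800$,
\begin{equation}\label{eq:descent}
V^+\le V-\sigma/10-S_y/100-c\rho+16cR_y .
\end{equation}

Under the hypothesis of (a) we have $16cR_y\le S_y/200+16c\delta$, which proves (a). By \eqref{eq:perturb}, $S_x\le2\sigma+4\rho$. By \eqref{eq:up}, $V\le2\sigma+2R_y+R_x+\rho$. These two inequalities give (b) and the first claim of (c). The second claim of (c) holds because $\norm u^2\le2\sigma$ and $\norm v^2\le2S_y$. For the third, \eqref{eq:descent} with $c=0$ and $V^+\ge0$ gives $\sigma+S_y\le100V$, while \eqref{eq:low} gives $\rho\le(\sqrt{2V_1}+\sqrt{2V_2}+\sqrt{V_3})^2\le5V$. If $z=x$, then $V_1\le R_x$, and (d) follows from \eqref{eq:up}. \qed
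\end{proof}

The profiles that are played mix coordinates of $x^t$ and $y^t$. Mixing two equilibria of a linear NZSG need not give an equilibrium~\cite{ccdp}. Under the PL inequality it does. The perturbation argument below is related to Lemma~A.5 of~\cite{nshlr}.

\begin{lemma}\label{lem:product}
In an NZSG of $\kappa$-PL players, if $x,y\in X^*$, then $\prod_i\{x_i,y_i\}\subseteq X^*$.
\end{lemma}
\begin{proof}
It suffices to show that $x'=(y_i,x_{-i})\in X^*$, since we can then replace coordinates one at a time. We have $0\ge\Psi(x,y)=-\Psi(y,x)\ge0$, and each summand in the definition of $\Psi(x,y)$ is nonpositive. So $y_i$, like $x_i$, is a best response to $x_{-i}$.

Fix $j\ne i$ and $w_j\in X_j$, and move $x_j$ to $x_j+\tau(w_j-x_j)$ with $\tau\downarrow0$. By \eqref{eq:perturb}, $s_i=O(\tau^2)$ whether player $i$ plays $x_i$ or $y_i$. By the PL inequality, both strategies are within $O(\tau^2)$ of her optimal payoff. The difference of their payoffs thus has derivative zero at $\tau=0$:
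\[
\inp{\nabla_jq_{ij}(y_i,x_j)-\nabla_jq_{ij}(x_i,x_j)}{w_j-x_j}=0 .
\]
Since $q_{ji}=-q_{ij}$ and $w_j$ was arbitrary, $s_j(x')=s_j(x)=0$. Hence $r_j(x')=0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pl}]
Apply Lemma~\ref{lem:lyap} to $f=\Psi$. Here $\Phi=G$ is nonnegative, and finite by the PL inequality. By \eqref{eq:sep}, parts (a) and (b) apply with $k=\kappa$ and $\delta=0$, so $V^{t+1}\le qV^t$. At the start $R_x=R_y=G(x^0)$, so $V^0\le5G(x^0)$ by (d). By (c),
\[
G(x^t)+G(y^t)\le\kappa(S_x+S_y)\le420\kappa V^t\le2100\kappa q^tG(x^0).
\]
Also by (c), the increment of $(x^t,y^t)$ has norm $O(q^{t/2}G(x^0)^{1/2})$. So $(x^t,y^t)$ converges, and is within $O(\kappa^2q^{t/2}G(x^0)^{1/2})$ of its limit. Both components of the limit lie in $X^*$, because $G$ is lower semicontinuous. Lemma~\ref{lem:product} gives the last claim. \qed
\end{proof}

\subsection{Benign and Gradient Dominated Payoffs}

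With a decreasing anchor speed, the players need to know only $L$.

\begin{theorem}\label{thm:benign}
Consider an NZSG with compact strategy sets, and run \eqref{tga} with $c_t=(t+1)^{-2/3}/3200$.
\begin{enumerate}
\item[(a)] If every player is benign, then $G(x^t)+G(y^t)\to0$. In particular $x^t$ and $y^t$ converge to the set $X^*$.
\item[(b)] If every player is $\gamma$-gradient dominated, then for all $t\ge1$
\[
G(x^t)+G(y^t)=O\big((G(x^0)+n\gamma^2)\,t^{-1/6}\big),
\]
with an absolute implied constant.
\end{enumerate}
\end{theorem}

Unlike Theorem~\ref{thm:pl}, this makes no claim about the mixed profiles at which the gradients are evaluated.

\begin{proof}
(a) The functions in \eqref{eq:sep} are continuous, and $S_y>0$ on the compact set $\{R_y\ge\delta\}$. So for each $\delta>0$ there is $k(\delta)\ge1$ with $R_y\le k(\delta)S_y+\delta$ everywhere, and likewise for $R_x$. Fix $\delta$ and let $k=k(\delta)$. For large $t$, Lemma~\ref{lem:lyap}(a) applies with the pair $(k(\delta/k),\delta/k)$. Lemma~\ref{lem:lyap}(b) applies with the pair $(k,\delta)$. Together they give
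\[
V^{t+1}\le V^t-\frac{c_t}{5k}\,(V^t-83\delta).
\]
Since $\sum_tc_t=\infty$, we get $\limsup V^t\le83\delta$. Hence $V^t\to0$. Then $S_x+S_y\to0$ by Lemma~\ref{lem:lyap}(c), and so $R_x+R_y\to0$. Convergence to $X^*$ follows by compactness.

(b) Let $H=n\gamma^2$. By \eqref{eq:sep}, $R_y\le\sqrt{HS_y}\le kS_y+H/k$ for every $k>0$, and likewise for $R_x$. Lemma~\ref{lem:lyap}(a) with $k=(t+1)^{2/3}$ gives
\[
V^{t+1}\le V^t-c_tW^t+H(t+1)^{-4/3}.
\]
In particular $V^t=O(G(x^0)+H)$ for all $t$. Once $t+1\ge16000^3$, we may use Lemma~\ref{lem:lyap}(b) with $k=(t+1)^{1/3}/16000$, for which $c_t/(5k)=1/(t+1)$. This gives
\[
(t+1)V^{t+1}\le tV^t+O\big(H(t+1)^{-1/3}\big).
\]
Summing, $V^t=O((G(x^0)+H)t^{-1/3})$. Finally $R_x+R_y\le2\sqrt{420HV^t}$. \qed
\end{proof}

\subsection{Cycling of GA and OGA}

Let $g_i^t=\nabla_ip_i(x^t)$. With step size $\eta_i$, GA moves $x_i^t$ by $\eta_ig_i^t$ and OGA moves it by $\eta_i(2g_i^t-g_i^{t-1})$, followed in both cases by projection. For two unconstrained PL players, GA converges when the step sizes are small and far enough apart~\cite{ykh,cyl}. This remedy fails for three players.

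\begin{proposition}\label{prop:cycle}
There are absolute constants $\beta,\kappa$ such that the following holds for both GA and OGA. For all $\eta_1,\eta_2,\eta_3\in(0,1]$, some $\beta$-smooth NZSG of three $\kappa$-PL players has a trajectory along which $G$ is a positive constant.
\end{proposition}
\begin{proof}
Assume that $\eta_1$ is the smallest step size. Let each $X_k$ be the disc of radius $2$ in $\mathbb C=\R^2$. For a small absolute constant $\delta>0$ and a parameter $b\in[-3,-1]$, put $w_1=\delta x_1e^{\ii b(|x_1|^2-1)/2}$, $w_2=x_2$, $w_3=x_3$, and
\[
p_k=-\tfrac12|w_k|^2+\sum_{j\ne k}\operatorname{Re}(\ii\,\overline{w_k}\,w_j).
\]
This is an NZSG. It is smooth and, by Example~\ref{ex:hidden}, its players are PL, with absolute constants. It is invariant under a common rotation of all strategies.

We look for an interior trajectory $x^t=e^{\ii\omega t}x$ with $x_1=1$. The update equations become $\lambda x_k=\eta_k\nabla_kp_k(x)$, where $\lambda=e^{\ii\omega}-1$ for GA and $\lambda=(e^{\ii\omega}-1)/(2-e^{-\ii\omega})$ for OGA. Take $\omega=-\eta_1\delta^2\tau$ with $\tau\in[0,2]$. Then $\lambda/(\eta_1\delta^2)=-\ii\tau+O(\delta^2)$, and every $\lambda/\eta_k$ is $O(\delta^2)$.

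For $k=2,3$ the equations read $(1+\lambda/\eta_k)x_k=\ii(\delta+x_{5-k})$. Their solution is $x_k=\delta(\ii-1)/2+O(\delta^3)$. It is continuous in $\tau$ and independent of $b$. The gradient of $p_1$ in $w_1$ is then $-\delta+\ii(x_2+x_3)=\delta\varphi$, with $\varphi=-2-\ii+O(\delta^2)$. By the chain rule, the equation of player $1$ is
\[
\lambda/(\eta_1\delta^2)=\varphi+b\operatorname{Im}\varphi .
\]
The intermediate value theorem gives a $\tau$ that solves the imaginary part. The real part then holds for some $b=-2+O(\delta^2)$. Along this trajectory $G$ is constant, and it is positive because $\nabla_1p_1\ne0$ at an interior point. \qed
\end{proof}

\section{A Dichotomy for Network Games}\label{sec:dich}

An \emph{architecture} consists of the players, the edges, the weights, and a set $U$ of \emph{unrestricted} players. It is fixed in this section, and implied constants may depend on it. A game \emph{of size $B\ge1$} on the architecture has compact strategy sets and $|h_i|,|\ell_e|\le B$, and every player outside $U$ is $B$-gradient dominated. An algorithm knows $B$, $\beta$ and the strategy sets. A \emph{query} returns the values and gradients of all $h_i$ and $\ell_e$ at one profile.

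Player $j$ \emph{influences} player $i$ along an edge $e$ joining them if $a_{e,i}\ne0$. A \emph{component} is a strongly connected component of this relation, with the edges inside it. \emph{Rescaling} means multiplying each player's payoff by a positive constant. We call a component \emph{tame} if, after some rescaling, it has one of two types.
\begin{enumerate}
\item[(I)] \emph{A zero-sum network.} All edges are competitive, and no player is in $U$.
\item[(II)] \emph{A team with independent adversaries.} The players split into a team and a possibly empty set of adversaries, none of whom is in $U$. Every edge is either cooperative and inside the team, or competitive and between the team and an adversary.
\end{enumerate}

\begin{theorem}\label{thm:dich}
Fix an architecture.
\begin{enumerate}
\item[(a)] If every component is tame, then an $\epsilon$-stationary profile of any game of size $B$ can be found with $\operatorname{poly}(B,1/\epsilon)$ queries, whatever the dimension.
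\item[(b)] Otherwise, every deterministic algorithm needs $2^{d^{\Omega(1)}}$ queries on games of dimension $O(d)$, with $B$ and $1/\epsilon$ polynomial in $d$. This holds even when $\beta=O(1)$ and every player outside $U$ has an $\Omega(1)$-strongly concave payoff.
\end{enumerate}
\end{theorem}

In part (a), every player outside $U$ is within $B\sqrt\epsilon$ of her best-response payoff. Part (b) uses the following results.

\begin{proposition}[Bernasconi et al.~\cite{bcch}]\label{prop:bcch}
Each of the following tasks takes $2^{d^{\Omega(1)}}$ queries in the worst case.
\begin{enumerate}
\item[(a)] (Theorem~6.1 there.) Given oracles for $f:[0,1]^d\times[0,1]^d\to[-1,1]$ and $\nabla f$, both $1$-Lipschitz, find $(x,y)$ such that $\inp{-\nabla_xf(x,y)}{x'-x}\le\epsilon_0$ and $\inp{\nabla_yf(x,y)}{y'-y}\le\epsilon_0$ for all $x',y'$. Here $\epsilon_0$ is a suitable inverse polynomial in $d$.
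\item[(b)] (Theorem~5.1 and Corollary~1 there.) Given oracles for a $C^\infty$ map $F:[0,1]^d\to[0,1]^d$ and its Jacobian, which are $O(d)$- and $O(d^2)$-Lipschitz respectively, find $w$ with $\norm{F(w)-w}_\infty\le1/12$.
\end{enumerate}
\end{proposition}

\subsection{Tame Components}

\begin{proof}[of Theorem~\ref{thm:dich}(a)]
Solve the components in topological order, each to accuracy $\epsilon/n$. Earlier strategies are frozen and absorbed into the $h_i$, and later strategies do not affect earlier payoffs. This and rescaling change $B$, $\beta$ and the $s_i$ by constant factors only. For type (I), apply Theorem~\ref{thm:benign}(b) and $s_i\le r_i$.

For type (II), let $x$ collect the team's strategies and $y$ those of the adversaries. Let $f(x,y)$ be the sum of the adversaries' payoffs, minus the $h_i$ of the team, minus each weighted cooperative term counted once. Then $f$ is $L$-smooth, and $(-\nabla_xf,\nabla_yf)$ lists the players' own gradients. So $S_x+S_y=\sum_is_i$. No edge joins two adversaries, so $R_y$ is the sum of their $r_i$. Hence $R_y\le kS_y+H/k$ for every $k\ge1$, with $H=O(B^2)$. Run \eqref{eq:step} from $z=x$ with $c=1/(3200k)$. By Lemma~\ref{lem:lyap}(a), (c) and (d),
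\[
\min_{t<T}\,(S_x+S_y)\le\frac{4V^0}{cT}+\frac{64H}k=O\Big(\frac{Bk}T+\frac{B^2}k\Big).
\]
Take $k=\Theta(B^2/\epsilon)$ and $T=\Theta(B^3/\epsilon^2)$, and output the best iterate. \qed
\end{proof}

\subsection{The Two Obstructions}

A component is \emph{balanced} if some rescaling makes every edge competitive or cooperative. We then apply this rescaling, and scale each $\ell_e$ so that its weights are $\pm1$. A player of a balanced component is \emph{exposed} if she is in $U$ or lies on a cooperative edge. Walks may repeat players and edges.

\begin{lemma}\label{lem:obstruct}
A component that is not tame has one of the following.
\begin{enumerate}
\item[(A)] It is balanced, and has a walk of odd length along competitive edges whose two ends are exposed. The ends may coincide.
\item[(B)] It has a closed walk $i_0,e_0,i_1,\dots,i_N,e_N,i_{N+1}=i_0$, in which $i_k$ influences $i_{k+1}$ along $e_k$, with \emph{gain} $\Gamma=\prod_k|a_{e_k,i_k}/a_{e_k,i_{k+1}}|<1$.
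\end{enumerate}
\end{lemma}
\begin{proof}
An edge with a zero weight lies, by strong connectivity, on a closed walk of gain $0$. Suppose that no weight is zero and (B) fails. Reversing a walk inverts its gain, so all closed walks have gain $1$. The product of the ratios along a walk from a fixed player to $i$ then depends only on $i$. Rescaling $p_i$ by this product balances the component.

Suppose that (A) also fails. If nobody is exposed, the component has type (I). Otherwise every player is joined to an exposed player by competitive edges, as a shortest path to the exposed set shows. Since (A) fails, all such walks from a given player have the same parity. Put the players of even parity in the team and make the others adversaries. Competitive edges change parity, and exposed players are even, so the component has type (II). \qed
\end{proof}

We prove Theorem~\ref{thm:dich}(b) by one reduction for each obstruction. In both, each position of the walk receives an \emph{agent}: a block $w_k$ of $d$ coordinates in a box of side $O(1)$, owned by the player at that position. A player's strategy consists of all her agents, and her payoff is the sum of theirs. Agents that interact belong to different players, so a player is strongly concave if each of her agents is. A player with no agent gets $X_i=[0,1]$ and $h_i=-x_i^2$, and unused edges get $\ell_e=0$.

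All terms will be $O(1)$-smooth and of absolute value $O(d)$. An $\Omega(1)$-strongly concave player is then $O(1)$-PL, and hence $O(\sqrt d)$-gradient dominated. So the games have size $O(d)$. Each query to the game will need one query to each given oracle.

Let $g_k$ denote the gradient of agent $k$'s payoff in $w_k$. At an $\epsilon$-stationary profile, moving one agent a fraction $\sqrt{\epsilon/d}$ of the way to any feasible $w_k'$ shows that
\begin{equation}\label{eq:xi}
\inp{g_k}{w_k'-w_k}\le\xi,\qquad\text{where }\xi=O(\sqrt{d\epsilon}).
\end{equation}

\subsection{Odd Walks between Exposed Players}

\begin{proof}[of Theorem~\ref{thm:dich}(b) in case (A)]
Number the positions $0,\dots,N+1$, where $N\ge0$ is even. Let $w_k\in[-N,N]^d$ for odd $k<N$, and $w_k\in[0,1]^d$ otherwise. Put $t_k=2(N-k)$. Given $f$ as in Proposition~\ref{prop:bcch}(a), define the payoffs as follows.
\begin{itemize}
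\item For $0\le k<N$, agent $k$ pays $t_k\inp{w_k}{w_{k+1}}$ to agent $k+1$. Agent $N$ pays $f(w_N,w_{N+1})$ to agent $N+1$.
\item Agent $0$ has the own term $N\norm{w_0}^2$. Each agent $k=1,\dots,N$ has the own term $-\norm{w_k}^2$.
\item If the owner of an end $k\in\{0,N+1\}$ is not in $U$, she lies on a cooperative edge. Give its other endpoint a \emph{partner} agent $\tilde w_k\in[0,1]^d$, and let both agents receive $-(N+1)\norm{\tilde w_k-w_k}^2$.
\end{itemize}
Every agent is $1$-strongly concave, except possibly an end whose owner is in $U$.

Consider an $\epsilon$-stationary profile. Applying \eqref{eq:xi} to a partner moving to $w_k$ gives $\norm{\tilde w_k-w_k}^2\le\xi$. So a partner contributes $O(\sqrt\xi)$ to the gradient of its end. Let $\varphi_{-1}$ be this contribution at agent $0$, or $0$ if there is no partner. Let $\varphi_k=t_k(w_k-w_{k+1})$ for $0\le k<N$. Since $t_{k-1}-t_k=2$,
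\[
g_k=\varphi_{k-1}+\varphi_k\quad(0\le k<N),\qquad g_N=\varphi_{N-1}-\nabla_xf(w_N,w_{N+1}).
\]

For odd $k<N$, the point $w_k+g_k/2=(t_{k-1}w_{k-1}-t_kw_{k+1})/2$ is feasible, so $\norm{g_k}^2\le2\xi$. For even $k<N$, the point $w_{k+2}$ is feasible for agent $k$, and
\[
w_{k+2}-w_k=\nu_k\varphi_k-g_{k+1}/t_{k+1},\qquad\nu_k=1/t_{k+1}-1/t_k>0 .
\]
Thus \eqref{eq:xi} gives
\[
\inp{\varphi_{k-1}+\varphi_k}{\nu_k\varphi_k-g_{k+1}/t_{k+1}}\le\xi .
\]
If $\norm{\varphi_{k-1}}=O(\sqrt\xi)$, this forces $\norm{\varphi_k}=O(\sqrt\xi)$, and the same bound follows for $\varphi_{k+1}=g_{k+1}-\varphi_k$. By induction, $\norm{\varphi_{N-1}}=O(\sqrt\xi)$.

So $g_N$ and $g_{N+1}$ are within $O(\sqrt\xi)$ of $-\nabla_xf$ and $\nabla_yf$. By \eqref{eq:xi}, the pair $(w_N,w_{N+1})$ solves the task of Proposition~\ref{prop:bcch}(a) with error $\xi+O(\sqrt{d\xi})$. This is at most $\epsilon_0$ when $\epsilon$ is a small enough inverse polynomial in $d$. \qed
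\end{proof}

\subsection{Unbalanced Cycles}

\begin{proof}[of Theorem~\ref{thm:dich}(b) in case (B)]
Take $F$ as in Proposition~\ref{prop:bcch}(b), with $d$ large. Let $v(w)=F(w)-w$, let $J$ be its Jacobian, and put $\theta=d^{-3}$. Let $w_N\in[0,1]^d$ and $w_k\in[-1,2]^d$ for $k<N$. Indices are taken modulo $N+1$. Define
\[
\Delta_k=w_k-w_{k+1}\quad(0\le k<N),\qquad\Delta_N=w_N+\theta v(w_N)-w_0,
\]
so that $\sum_k\Delta_k=\theta v(w_N)$. For constants $\mu_k>0$, place on $e_k$ the term $-\mu_{k+1}\norm{\Delta_k}^2/(2a_{e_k,i_{k+1}})$. After division by $\mu_k$, which changes only the constant in \eqref{eq:xi}, the payoff of agent $k$ is
\[
-\tfrac12\norm{\Delta_{k-1}}^2-\tfrac{\alpha_k}2\norm{\Delta_k}^2,\qquad\alpha_k=\frac{\mu_{k+1}\,a_{e_k,i_k}}{\mu_k\,a_{e_k,i_{k+1}}}.
\]
The product $A=\prod_k\alpha_k$ satisfies $|A|=\Gamma<1$ for any choice of the $\mu_k$. We choose them as follows.
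\begin{itemize}
\item If all $\alpha_k$ are negative, make them all equal to $-\Gamma^{1/(N+1)}$.
\item Otherwise, start the walk so that $\alpha_N\ge0$, and let $\mu_0,\dots,\mu_N$ decrease fast enough that $|\alpha_0|,\dots,|\alpha_{N-1}|$ are below a small constant.
\end{itemize}
In both cases every $\alpha_k>-1$, the number
\[
Z=1+\alpha_{N-1}+\alpha_{N-1}\alpha_{N-2}+\dots+\alpha_{N-1}\cdots\alpha_0
\]
is positive, and the quadratic form
\begin{equation}\label{eq:form}
\sum_{k=0}^{N-1}(1+\alpha_k)\norm{u_k}^2-\sum_{k=0}^{N-2}(1+\alpha_k)\inp{u_k}{u_{k+1}}
\end{equation}
is positive definite. Indeed, when $\alpha_0,\dots,\alpha_{N-1}$ share a value in $(-1,0]$, the number $Z$ is a positive geometric sum and \eqref{eq:form} is a positive multiple of $\norm{u_0}^2+\norm{u_{N-1}}^2+\sum_{k\le N-2}\norm{u_k-u_{k+1}}^2$. The second case follows by continuity from the value $0$.

The Hessian of agent $k$'s payoff in $w_k$ is $-(1+\alpha_k)I$, up to an error $O(\theta d^{5/2})=o(1)$ when $k=N$. So all agents are $\Omega(1)$-strongly concave, and the same estimate shows that all terms are $O(1)$-smooth. The gradients are
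\[
g_k=\Delta_{k-1}-\alpha_k\Delta_k\quad(0\le k<N),\qquad g_N=\Delta_{N-1}-\alpha_N(I+\theta J)^{\top}\Delta_N .
\]

Consider an $\epsilon$-stationary profile $w$. Hold $w_N$ fixed and write $v=v(w_N)$. The map $(w_k)_{k<N}\mapsto(-g_k)_{k<N}$ is affine, and its linear part has the quadratic form \eqref{eq:form}. So it is strongly monotone and has a unique zero $w^\circ$. At $w^\circ$ we have $\Delta_{k-1}=\alpha_k\Delta_k$ for $0\le k<N$, whence
\[
\Delta_{N-1}=\theta v/Z,\qquad\alpha_N\Delta_N=A\theta v/Z .
\]
All entries of all $\Delta_k$ are $O(\theta)$ there, so $w^\circ$ is feasible. Summing \eqref{eq:xi} over $k<N$ with $w_k'=w_k^\circ$, strong monotonicity gives $\norm{w_k-w_k^\circ}=O(\sqrt\xi)$. Therefore, at $w$,
\[
g_N=\frac\theta Z\big((1-A)v-\theta AJ^{\top}v\big)+O(\sqrt\xi).
\]
Agent $N$ may move to $F(w_N)=w_N+v$. Since $1-A\ge1-\Gamma>0$ and $\theta\norm J=o(1)$, inequality \eqref{eq:xi} gives
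\[
\xi\ge\inp{g_N}v\ge\Omega(\theta)\norm v^2-O(\sqrt\xi)\norm v .
\]
Hence $\norm v=O(\sqrt\xi/\theta)$. For $\epsilon=d^{-14}$ this is $O(d^{-1/4})$, so $w_N$ solves the task of Proposition~\ref{prop:bcch}(b). With Lemma~\ref{lem:obstruct}, this completes the proof. \qed
\end{proof}

\section{Conclusion}

In a network zero-sum game, players who can each find best responses by gradient ascent can also reach an equilibrium together, without concavity and without averaging their iterates. Among architectures built from weighted pairwise terms, the only other tractable component is a team with independent adversaries. Any other design, such as a zero-sum loss with a coupled penalty that only the discriminator pays, can have a polynomial guarantee only through properties of its particular losses.

We have not determined the best rate in Theorem~\ref{thm:benign}, and our lower bounds are worst-case statements at inverse polynomial accuracy. We also leave open whether, for gradient dominated players on a network with odd cycles, every profile that is played can be made to converge at a polynomial rate.

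\end{document}
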